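# A Sharp Dimension Threshold for Ordinary Bayesian Inference on a Binary Treatment in Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional posterior of Ojha and Narisetty (2024) samples the treatment coefficient of a high-dimensional logistic regression twice: first from an ordinary posterior, and then along a variance-weighted projection. We ask whether some prior would make the second draw unnecessary. With $n$ observations and $d$ nuisance covariates, we prove that a prior not depending on the design can give uniform root-$n$ concentration for the treatment coefficient if and only if $d=O(\sqrt n)$. The impossibility requires no condition on the support, tails or contraction behavior of the prior. It holds even when only three nuisance coefficients are nonzero and root-$n$ estimators exist. For polynomial $d\ge n^{1/2+\delta}$ and sparsity $s$ up to a small power of $n$, the best rate over all such priors is exactly $\sqrt{s\log d/n}$.

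*Keywords:* Bayesian ignorability, conditional posterior, credible intervals, regularization-induced confounding.

## 1 Introduction

### 1.1 A Motivating Example

Ojha and Narisetty (2024) study diabetes and chronic kidney disease using 208 patients and 2253 features. Bayesian model averaging returns a log-odds ratio of $0.000$, whereas their conditional posterior returns $0.693$. In their simulations, model averaging undercovers, and the Bayesian lasso gives long intervals at larger effects.

Their procedure begins with a draw $(\tilde\theta,\beta)$ from an ordinary posterior. It combines this draw with a propensity model to form a variance-weighted projection, and then replaces $\tilde\theta$ by a new draw. The outcome is no longer the Bayes posterior of a single model.

The poor performance of two priors does not show that this step is needed. Could a better prior let us keep the first draw?

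### 1.2 Problem Formulation

The data $\mathcal D$ consist of $n$ independent copies of $(Y,X,Z)\in\{0,1\}^2\times\mathbb R^d$, with
$$P(Y=1\mid X,Z)=\sigma(\theta_0X+Z^T\beta_0),\qquad \sigma(t)=1/(1+e^{-t}).\tag{1.1}$$
A *design-free prior* is any non-random probability measure $\Pi$ for $(\theta,\beta)$. It may depend on $n$, $d$ and the sparsity. It may also be hierarchical, and may couple $\theta$ and $\beta$ arbitrarily. Its posterior is
$$\Pi(d\theta,d\beta\mid\mathcal D)\propto e^{\ell(\theta,\beta)}\,\Pi(d\theta,d\beta),$$
where $\ell$ is the logistic log-likelihood. We seek the best uniform rate at which such a posterior can concentrate at $\theta_0$.

### 1.3 Connections to Causal Inference

Without unmeasured confounding, $\theta_0$ is a conditional causal log-odds ratio. Suppose an analyst also models the law of $(X,Z)$, with parameters that are a priori independent of $(\theta,\beta)$. That part of the likelihood factors out, leaving the posterior above. Our results therefore cover every analysis with independent priors on the outcome model and the treatment mechanism.

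### 1.4 Literature Review

Robins and Ritov (1997) showed that procedures ignoring a known propensity score can fail to be uniformly consistent. Their argument uses a model in which no estimator succeeds when the propensity is unknown. It cannot apply here, because debiasing succeeds in sparse logistic models (Cai, Guo and Ma, 2023).

Three works are closest to our question. Ritov, Bickel, Gamst and Kleijn (2014) show that priors confined to a smoothness class give biased estimates of certain linear functionals in white noise, and they discuss partial linear models. Hahn, Carvalho, Puelz and He (2018) identify regularization-induced confounding for shrinkage priors. Linero (2021) computes this bias for ridge priors and explains it through prior dogmatism about selection bias. These results leave open whether a different prior could work. Remedies for linear regression bring the design into the prior or the update (Yang, 2019; Wu, Narisetty and Yang, 2023; Castillo et al., 2024).

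The scale $d\asymp\sqrt n$ is familiar from normal approximations to maximum likelihood estimators and to posteriors with regular priors (Portnoy, 1988; Katsevich, 2023). Sparse priors are meant to overcome such restrictions. We know of no earlier result showing that this one binds for all design-free priors, however sparse the truth.

### 1.5 Our Contributions

Our main result is a lower bound over all design-free priors. Its central step reverses a familiar implication. A nuisance rate of $n^{-1/4}$ is ordinarily a sufficient condition for inference. We show that, at suitable laws, a logistic posterior must essentially achieve that rate if it is to be uniformly accurate for $\theta$. We then show that when $d\gg\sqrt n$, a posterior contracting this fast ignores weak confounders.

The proof borrows three ideas:

- the two-cycle inequality of mechanism design (Rochet, 1987);
- the cavity method (Talagrand, 2011; see Sáenz and Sur, 2026, for posteriors);
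- planting signals below a detection threshold (for example, Donoho and Jin, 2004).

Section 2 explains the mechanism. Section 3 states the results, Section 4 specifies the priors attaining the upper bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Two Sources of Bias in the Ordinary Posterior

This section is motivation and is not used in the proofs.

**Curvature.** Let $\eta_0$ be the true linear predictor. Let $\tilde X$ be the residual of $X$ after linear projection on $Z$ with weights $\sigma'(\eta_0)$. A nuisance draw with error $\xi=Z^T(\beta-\beta_0)$ shifts the orthogonal score by
$$\mathbb E[\tilde X\{\sigma(\eta_0)-\sigma(\eta_0+\xi)\}]\approx-\tfrac12\mathbb E[\tilde X\sigma''(\eta_0)\xi^2].$$
The sign depends on the design, so a fixed prior cannot always compensate. Root-$n$ accuracy thus leaves a budget of order $n^{-1/2}$ for $\|\beta-\beta_0\|^2$.

**Shrinkage.** Each unshrunk coordinate spends about $1/n$ of this budget, so only about $\sqrt n$ coordinates can be left unshrunk. Confounders with small outcome coefficients ought to be among them, but the outcome likelihood gives too little indication of which coordinates these are.

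The curvature term is absent from Gaussian linear regression. There the usual flat prior reproduces the exact $t$-interval even when $d$ is proportional to $n$.

## 3 Theoretical Guarantees

### 3.1 Notations and Definitions

Write $D=(X,Z^T)^T$. The Euclidean and sub-Gaussian norms are $\|\cdot\|$ and $\|\cdot\|_{\psi_2}$. For the class $\mathcal P_n$ defined below, put
$$\mathcal C_n(\Pi,r)=\inf_{P\in\mathcal P_n}\mathbb E_P\,\Pi(|\theta-\theta_0|\le r\mid\mathcal D).$$
Priors $\Pi_n$ *attain the rate* $r_n$ if $\mathcal C_n(\Pi_n,M_nr_n)\to1$ whenever $M_n\to\infty$.

### 3.2 Assumptions/Regularity Conditions

Throughout, $3\le s\le\min(d,\sqrt n)$ and $\log d\le n^{1/5}$. Fix a sufficiently large constant $C_0$. The class $\mathcal P_n$ consists of the laws satisfying (1.1) and the following conditions.

**A1** *Sparsity.* The vector $\beta_0$ has at most $s$ nonzero entries, and $\|(\theta_0,\beta_0)\|\le C_0$.

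**A2** *Design.* Every unit vector $v$ with at most $n^{2/3}$ nonzero entries satisfies $\|v^TD\|_{\psi_2}\le C_0$ and $\mathbb E(v^TD)^2\ge1/C_0$.

**A3** *Average overlap.* $\mathbb E\,\mathrm{Var}(X\mid Z)\ge1/C_0$.

A2 is a sparse eigenvalue condition. When $d=O(\sqrt n)$, it says that the whole design is well conditioned. No model is imposed on the propensity score.

### 3.3 Main Results

**Theorem 1 (Lower bound for every prior).** *Suppose $d/\sqrt n\to\infty$, and put $\Lambda=\min(d,n^{9/10})/\sqrt n$. For every sequence of design-free priors and every*
$$r_n=o\left(\sqrt{\frac{\min(s,\Lambda^{1/12})\log\Lambda}{n}}\right),$$
*we have $\limsup_n\mathcal C_n(\Pi_n,r_n)\le2/3$.*

The upper bounds use standard arguments, which we include to establish sharpness on the same class.

**Theorem 2 (Upper bounds).** *The priors of Section 4 have the following properties.*

*(a) If $d=O(\sqrt n)$, prior P1 attains the rate $n^{-1/2}$.*

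*(b) Prior P2 attains the rate $\sqrt{s\log(dn)/n}$, and does so for the whole vector $(\theta,\beta)$.*

**Corollary 1.**

*(a) Some sequence of design-free priors attains the rate $n^{-1/2}$ if and only if $d=O(\sqrt n)$.*

*(b) Fix $0<\delta\le2/5$. If $n^{1/2+\delta}\le d\le n^{1/\delta}$ and $s\le n^{\delta/12}$, the best attainable rate is $\sqrt{s\log d/n}$.*

*(c) Let $d$ and $r_n$ be as in Theorem 1, and let $\alpha\le0.18$. No design-free prior has $(1-\alpha)$-credible intervals that, uniformly over $\mathcal P_n$, have asymptotic coverage at least $1-\alpha$ and length at most $r_n$ with probability tending to one.*

The obstruction is not a lack of information in the data. The next statement is a version of the balancing argument of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018).

**Proposition 1.** *If $s\log(dn)=O(\sqrt n)$, there is an estimator with error $O_P(n^{-1/2})$ uniformly over $\mathcal P_n$.*

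## 4 Prior Specification

**P1** The uniform distribution on the ball $\|(\theta,\beta)\|\le2C_0$.

**P2** The uniform distribution on the vectors that satisfy A1 and have all entries in $n^{-2}\mathbb Z$. This is a net prior in the sense of Ghosal, Ghosh and van der Vaart (2000).

## 5 Conclusion

Beyond dimension $\sqrt n$, no design-free prior can replace a correction such as the variance-weighted redraw. In the range of Corollary 1(b), the best posterior rate for the single coefficient $\theta$ is the usual sparse rate for the entire vector.

The threshold is exact, but the rate above it is determined only in that range. The constants $2/3$ and $1/12$ have not been optimized. For $d\gg n^{9/10}$, our least favorable designs satisfy A2 but have low rank. Some laws in the proof have propensity scores that are not logistic-linear. Priors that use the design, including $g$-priors, lie outside the lower bound.

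## Appendix A: Technical Lemmas and Proofs

### A.1 Additional Notations and Definitions

We write $\nu(f)=\int f\,d\nu$ and denote the empirical measure by $\mathbb P_n$. Constants $c,C>0$ and sequences $\delta_n\to0$ may change between occurrences. Sets of prior mass zero are omitted whenever we condition.

The log-likelihood of one observation is 1-Lipschitz in the linear predictor, with second derivative in $[-1/4,0]$. We also use three standard facts.

- **(F1)** For a class of sets of VC dimension $m$, $\mathbb E\sup|\mathbb P_n-P|\le C\sqrt{m/n}$ (Vershynin, 2018).
- **(F2)** If $\phi(y,\cdot)$ is 1-Lipschitz and vanishes at zero, then $\mathbb E\sup_{\|v\|\le1}|(\mathbb P_n-P)\phi(Y,v^TV)|\le4\sqrt{\mathbb E\|V\|^2/n}$ (Ledoux and Talagrand, 1991).
- **(F3)** If $p_0\ge Cm\log d_1$, there is a $p_0\times d_1$ matrix $\Phi$ with $\frac12\|v\|\le\|\Phi v\|\le2\|v\|$ for all $m$-sparse $v$ (Baraniuk et al., 2008).

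The following construction is used for Theorem 1.

**Scales.** For a small absolute constant $c_0\le1$, chosen in Lemma 5, put
$$k=\min(s-2,\lfloor\Lambda^{1/12}\rfloor),\qquad T^2=c_0k\log\Lambda,\qquad U=\frac T{\sqrt n},\qquad \rho_*^2=TU .$$
Then $r:=r_n=o(U)$, $T\to\infty$ and $k=o(T^2)$. Eventually $T\le n^{1/20}$, so
$$nU^4\to0,\qquad \rho_*\to0,\qquad n^2\rho_*^5\le n.\tag{A.1}$$

**Covariates.** Let $A$ have density $f(t)=\cos^2(\pi t/2)1\{|t|\le1\}$. Let $N$ be an independent vector of $p$ independent uniform signs, and put $p_0=\lceil n^{9/10}\rceil$.

If $d\le2p_0+2$, take $p=d-2$ and $Z=(1,A,N)$. Otherwise take $p=2p_0$, split $N$ into halves, and set $Z=(1,A,N^{(1)},\Phi^TN^{(2)})$. Here $\Phi$ is given by (F3) with $m=n^{2/3}$ and $d_1=d-2-p_0$.

In both cases $p\asymp\Lambda\sqrt n$ and $p=o(n)$. With $\bar X=X-1/2$, the linear predictor has the form
$$\eta_a=\alpha+\theta\bar X+bA+\zeta^TN,\qquad a=(\theta,\alpha,b,\zeta),$$
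where $a$ is a fixed linear function of $(\theta,\beta)$. We regard $\Pi$ as a prior for $a$ and define
$$\xi_a=\alpha+(b-1)A+\zeta^TN,\qquad \rho(a)^2=\alpha^2+(b-1)^2+\|\zeta\|^2.$$

All laws used below have $|\theta_0|\le2U$. Conditioning $\Pi$ on $|\theta|\le3U$ can only increase their posterior probabilities of $\{|\theta-\theta_0|\le r\}$. We assume this has been done.

**Three coupled samples.** Choose $k$ disjoint blocks of size $\lfloor p/(2k)\rfloor$ among the first $p/2$ coordinates. Independently draw $J_l$ uniformly from block $l$, and $u$ uniformly from $[0,U]$. These choices are shared by all observations. Expectations of posterior probabilities average over $(u,J)$. Put
$$W=k^{-1/2}\sum_{l=1}^kN_{J_l},\qquad \gamma=\mathbb E[W\sigma(W)].$$
Symmetry, $\mathbb EW^2=1$ and $\mathbb EW^4\le3$ give $c\le\gamma\le1/4$.

The functions $\sigma',t\sigma',\sigma'',t\sigma'',t^2\sigma''$ are linearly independent on $[-1,1]$, because $\sigma''/\sigma'=-\tanh(t/2)$ is not rational. Hence their span contains a function $q$, with $|q|\le1/2$ on $[-1,1]$, such that for some $\kappa>0$,
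$$\mathbb E[q(A)\sigma'(A)(1,A)]=(0,0),\qquad \mathbb E[q(A)\sigma''(A)(1,A,A^2)]=(\kappa,0,\kappa).\tag{A.2}$$

Given $(A,N)$, draw independent treatments $X_w$, for $w\in\{-1,0,1\}$, with
$$P(X_w=1\mid A,N)=\sigma(W)+wq(A)\sigma'(W).$$
Given all these variables, draw $Y$ with success probability $\sigma(H)$, where
$$H=A+u\{\bar X_0-W/(4\gamma)\}.$$
Finally, define
$$u_w=u+wU,\qquad \tilde X_w=\bar X_w-\gamma W,\qquad A_w=A+u\tilde X_0-u_w\tilde X_w .$$
The sample $\mathcal D^w$ uses the outcome $Y$, the treatment $X_w$, and the covariate $A_w$ in place of $A$. Denote its predictor and log-likelihood by $\eta^w_a$ and $\ell^w$. Note that $A_0=A$.

**Membership in $\mathcal P_n$.** Fix $(u,J)$. Since
$$H=u_w\bar X_w+A_w-\{wU\gamma+u/(4\gamma)\}W,$$
the sample $\mathcal D^w$ follows (1.1) exactly, with $\theta_0=u_w$ and at most $k+2$ nonzero nuisance coefficients. Thus A1 holds.

With $A$ in place of $A_w$, A3 follows from $\mathrm{Var}(X_w\mid A,N)\ge\sigma'(W)/4$. Then A2 follows because $(1,A,N)$ is a well-conditioned sub-Gaussian vector, and $X_w$ is bounded and at distance at least $c$ from its linear span.

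Replacing $A$ by $A_w$ changes one coordinate by $O(U)$ in $\psi_2$ norm, which preserves A2. It changes the law of $(X_w,A,N)$ by $o(1)$ in total variation, since the joint density of $(A,N,X_0,X_w)$ is Lipschitz in $A$. This preserves A3, because $\mathbb E\,\mathrm{Var}(X\mid Z)=\min_{0\le h\le1}\mathbb E\{X-h(Z)\}^2$.

### A.2 Auxiliary Lemmas

**Lemma 1 (Exchange inequality).** *Let samples $\mathcal D,\mathcal D'$ have log-likelihoods $\ell,\ell'$, and let $F,F'$ be disjoint. Put $\nu=\Pi(\cdot\mid\mathcal D,F)$ and $\nu'=\Pi(\cdot\mid\mathcal D',F')$. If $\nu(e^{\ell'-\ell})\,\nu'(e^{\ell-\ell'})\ge1$, then*
$$\Pi(F\mid\mathcal D)+\Pi(F'\mid\mathcal D')\le1.$$

*Proof.* Call these two probabilities $x$ and $x'$. The product in the hypothesis equals $\Pi(F\mid\mathcal D')\Pi(F'\mid\mathcal D)/(xx')$. Hence $xx'\le(1-x)(1-x')$. ∎

**Lemma 2 (Scores under an arbitrary posterior).** *Let $(V_i,Y_i)$ be i.i.d. with $P(Y=1\mid V)=\sigma(H(V))$. Suppose the predictors $\eta_a(V)$ satisfy $\sup_a\|\eta_a-H\|_{\psi_2}\le\epsilon\le1$, and let $\|g(V)\|_{\psi_2}\le C$. Define*
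$$S_g(a)=\sum_ig(V_i)\{Y_i-\sigma(\eta_a(V_i))\},\qquad \bar S_g(a)=n\mathbb E[g\{\sigma(H)-\sigma(\eta_a)\}].$$
*For the logistic posterior $\nu$ from any prior on $a$,*
$$\mathbb E\,\nu\{(S_g-\bar S_g)^2\}\le C'(n+n^2\epsilon^5).$$

*Proof.* Let $\psi_a(V)$ be the centered version of $g\{\sigma(\eta_a)-\sigma(H)\}$. Then
$$S_g-\bar S_g=\sum_ig_i\{Y_i-\sigma(H_i)\}-\sum_i\psi_a(V_i).$$
The first sum does not involve $a$ and has second moment $O(n)$.

For the second sum, condition on observations $3,\dots,n$, and let $\mu$ be their posterior. In this proof, $O(\epsilon^j)$ denotes a bound in every fixed $L^m$ norm, uniformly in $a$ and $\mu$. In particular, $\psi_a=O(\epsilon)$.

For $i=1,2$, let $L_i(a)$ be the likelihood ratio of observation $i$ under $\eta_a$ and under $H$. Since $|\log L_i|\le|\eta_a-H|(V_i)$, we have $L_i=1+O(\epsilon)$ and $1/L_i=O(1)$. By Jensen's inequality, $1/\mu(L_i)$ and $1/\mu(L_1L_2)$ are $O(1)$.

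Put $e_i=L_i/\mu(L_i)-1$. Then $e_i=O(\epsilon)$, $\mu(e_i)=0$, and
$$\frac{d\nu}{d\mu}=\frac{(1+e_1)(1+e_2)}{1+\mu(e_1e_2)}=(1+e_1)(1+e_2)-\mu(e_1e_2)+O(\epsilon^3).$$
Because $\mathbb E[L_i\mid V_i]=1$, we have $\mathbb E[\mu(L_i)e_i\mid V_i]=0$. Therefore
$$\mathbb E[e_i\mid V_i]=\mathbb E[\{1-\mu(L_i)\}e_i\mid V_i]=O(\epsilon^2).$$
Thus $\Gamma(a,a'):=\mathbb E[\psi_a(V_1)e_1(a')]$ is $O(\epsilon^3)$. Independence of the two observations gives
$$\mathbb E\,\nu\{\psi_a(V_1)\psi_a(V_2)\}=\int\Gamma(a,a)^2d\mu-\iint\Gamma(a,a')^2d\mu\,d\mu+O(\epsilon^5)=O(\epsilon^5).$$
Also $\mathbb E\,\nu\{\psi_a(V_1)^2\}=O(\epsilon^2)$. Summing over pairs proves the claim. ∎

We apply Lemma 2 conditionally on $(u,J)$, letting $V$ contain all the variables in the construction except $Y$. In each application $\rho\le1$ and $\|\eta_a-A-\xi_a\|_{\psi_2}\le CU$. Taylor expansion then gives
$$\bar S_g(a)/n=-\mathbb E\left[g\left\{\sigma'(A)\xi_a+\tfrac12\sigma''(A)\xi_a^2\right\}\right]+O(U+\rho^3).\tag{A.3}$$

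**Lemma 3 (Accuracy forces nuisance consistency).** *Suppose that, for some fixed $\delta_0>0$,*
$$\mathbb E_P\Pi(|\theta-\theta_0|\le r\mid\mathcal D)\ge\tfrac23+\delta_0\quad\text{for all }P\in\mathcal P_n\text{ with }|\theta_0|\le2U.\tag{A.4}$$
*Then there is $\epsilon_n\to0$ such that $\mathbb E\,\Pi(\rho>\epsilon_n\mid\mathcal D^w)\to0$ for $w=-1,0,1$.*

*Proof.* **Diluted designs.** Give each observation an independent label $R$, uniform on $\{0,1,2\}$. If $R=0$, set $(X,Z)=0$. If $R=1$, replace $N$ by zero. Put
$$G=(1\{R=1\},\ A1\{R=1\},\ A1\{R=2\})^T.$$
Define two kinds of samples by their behavior on $R\ge1$:

- In $\mathcal D^\star$, the treatment is a fair coin and the true predictor is $A+U\bar X$.
- In $\mathcal D^{[v]}$, for a unit vector $v\in\mathbb R^3$, the propensity is $1/2+v^TG/4$ and the true predictor is $A$.

Their laws belong to $\mathcal P_n$, with $\theta_0=U$ and $\theta_0=0$. The lower bounds in A2 and A3 come from the stratum $R=2$.

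The probabilities $P(Y=1\mid Z)$ under these laws differ by $O(U^2)$. By (A.1), at a total variation cost of $o(1)$, we may construct $\mathcal D^{[v]}$ from $\mathcal D^\star$ by redrawing only the treatments.

The function $\sigma$ is a mixture of step functions, and $p=o(n)$. Taylor expansion in $\theta$ and (F1) for half-spaces therefore give, uniformly in $a$,
$$\ell^{[v]}(a)-\ell^\star(a)=n\theta\{v^T\mathbf m(a)/4+o_P(1)\},\tag{A.5}$$
where $\mathbf m(a)=\mathbb E[G\{\sigma(A)-\sigma(A+\xi_a)\}]$.

We claim that for each $\epsilon>0$ there is $c_\epsilon>0$, independent of $n$, with $\|\mathbf m(a)\|\ge c_\epsilon$ whenever $\rho>\epsilon$. Suppose that $\mathbf m(a)\to0$ along a sequence. Its first two coordinates form the gradient of a fixed strictly concave function of $(\alpha,b)$, maximized at $(0,1)$. Hence $(\alpha,b)\to(0,1)$.

For the third coordinate, use the identity
$$\sigma(t)-\frac{\sigma(t+z)+\sigma(t-z)}2=\frac{\sinh t}2\left\{\frac1{\cosh t+1}-\frac1{\cosh t+\cosh z}\right\}.$$
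Together with symmetry and the Paley–Zygmund inequality, it yields
$$\mathbb E[A\{\sigma(A)-\sigma(A+\zeta^TN)\}]\ge c\,\mathbb E\min\{(\zeta^TN)^2,1\}\ge c'\min(\|\zeta\|^2,1).$$
Thus $\|\zeta\|\to0$, which proves the claim.

**Mass near the truth in the diluted design.** Take $F=\{|\theta-U|\le r,\ \rho>\epsilon\}$ and $F'=\{|\theta|\le r\}$. Let $\nu=\Pi(\cdot\mid\mathcal D^\star,F)$, and draw $v$ independently and uniformly from the sphere.

For fixed $t>0$, we have $\mathbb E\,\nu(|v^T\mathbf m|\le tc_\epsilon)\le t$. So with probability at least $1-2t$, one choice of sign satisfies $\nu(\pm v^T\mathbf m\ge tc_\epsilon)\ge1/4$. For that sign, (A.5) shows that the product in Lemma 1 is at least
$$\tfrac14\exp[nU\{tc_\epsilon/4-o_P(1)\}].$$
Here we used that the log-likelihoods differ by at most $nr=o(nU)$ on $F'$. Letting $t\downarrow0$ after $n\to\infty$, we obtain
$$\mathbb E\{\Pi(F\mid\mathcal D^\star)+\Pi(F'\mid\mathcal D^{[v]})+\Pi(F'\mid\mathcal D^{[-v]})\}\le2+o(1).$$
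Comparison with (A.4) gives, for every fixed $\epsilon>0$,
$$\mathbb E\,\Pi(\rho\le\epsilon\mid\mathcal D^\star)\ge3\delta_0-o(1).\tag{A.6}$$

**Transfer to the undiluted designs.** Let $K(a)$ be the expected Kullback–Leibler divergence from $\mathrm{Bern}(\sigma(A))$ to $\mathrm{Bern}(\sigma(A+\xi_a))$. Local quadratic bounds and convexity give
$$c\min(\rho,\rho^2)\le K\le C\rho^2.$$
Setting $N$ to zero cannot increase $K$, by Jensen's inequality. The analogue $K^\star$ for the diluted design therefore satisfies $0\le K^\star\le2K/3$.

Uniformly in $a$,
$$\ell^w(a)-\ell^w(0,0,1,0)=-n\{K(a)+o_P(1)(1+\rho)\},\tag{A.7}$$
and the same holds for $\ell^\star$ with $K^\star$. To verify this, replace $\eta_a^w$ by $A+\xi_a$ and, inside expectations, replace $H$ by $A$. The total cost is $O_P(nU)(1+\rho)$.

Now split the log-likelihood of one observation as
$$\{Y\eta-\max(\eta,0)\}-\log(1+e^{-|\eta|}).$$
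The first part is positively homogeneous, so (F2) controls it for all $a$. The second has bounded variation in $\eta$, so (F1) controls it. This proves (A.7).

Fix $0<\epsilon'<\epsilon<1$. By (A.6), we can choose realizations of $\mathcal D^\star$ satisfying the version of (A.7) with $K^\star$ and having $\Pi(\rho\le\epsilon'\mid\mathcal D^\star)\ge\delta_0$. Since $K/3\le K-K^\star\le K$, reweighting this posterior by $e^{\ell^w-\ell^\star}$ gives
$$\Pi(\rho>\epsilon\mid\mathcal D^w)\le\delta_0^{-1}\exp[-n\{c\epsilon^2-C\epsilon'^2-o_P(1)\}].$$
For small enough $\epsilon'$, this tends to zero. A diagonal choice gives $\epsilon_n$. ∎

Take any $\epsilon_n\to0$ with $\epsilon_n\ge\rho_*$, and define
$$F_w^{\rm in}=\{|\theta-u_w|\le r,\ \rho\le\rho_*\},\qquad F_w^{\rm out}=\{|\theta-u_w|\le r,\ \rho_*<\rho\le\epsilon_n\}.$$
Let $\pi_w^{\rm in}$ and $\pi_w^{\rm out}$ be their expected posterior probabilities given $\mathcal D^w$.

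**Lemma 4 (Accuracy forces a nuisance rate).**
$$\pi_{-1}^{\rm out}+\pi_1^{\rm in}+\pi_1^{\rm out}\le1+o(1),\qquad \pi_0^{\rm out}+\pi_{-1}^{\rm in}\le1+o(1).$$

*Proof.* We have
$$\mathbb E[\tilde X_w\mid A,N]=\{\sigma(W)-\tfrac12-\gamma W\}+wq(A)\sigma'(W).$$
The term in braces is odd in $N$. It is orthogonal to every $N_j$, by the definition of $\gamma$ and exchangeability of the $N_{J_l}$. It therefore contributes nothing to the expectation in (A.3).

By (A.2), the other term contributes only at second order. In each of the three samples,
$$\bar S_{\tilde X_w}(a)/n=-wQ(a)+O(U+\rho^3),\tag{A.8}$$
where
$$Q(a)=\frac\kappa2\mathbb E\big[\sigma'(W)\{\alpha^2+(b-1)^2+(\zeta^TN)^2\}\big]\asymp\rho^2.$$
The lower bound on $Q$ follows from Khintchine's inequality and
$$(\mathbb E|\zeta^TN|)^2\le\mathbb E[\sigma'(W)(\zeta^TN)^2]\;\mathbb E[1/\sigma'(W)].$$

The construction gives the exact identity
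$$\eta_a^{w'}-\eta_a^w=t_{w'}\tilde X_{w'}-t_w\tilde X_w,\qquad t_w=\theta-bu_w .$$
On $F_w^{\rm in}\cup F_w^{\rm out}$, we have $t_w=o(U)$ and $t_{w'}=(w-w')U+o(U)$. With scores computed in sample $w$, uniformly on this set,
$$\ell^{w'}-\ell^w=t_{w'}S_{\tilde X_{w'}}-t_wS_{\tilde X_w}+O_P(nU^2).\tag{A.9}$$

Put $\rho_j=2^j\rho_*$. Call $F_w^{\rm in}$ shell $0$, and divide $F_w^{\rm out}$ into shells $\rho_{j-1}<\rho\le\rho_j$, for $j\ge1$. Let $\nu_j$ be the posterior given $\mathcal D^w$, conditioned on shell $j$. For either score in (A.9), Lemma 2 gives
$$\sum_j\frac{\mathbb E\,\nu_j\{(S-\bar S)^2\}}{n^2\rho_j^4}\le C\sum_j\left(\frac1{n\rho_j^4}+\rho_j\right)\le C(T^{-4}+\epsilon_n)\to0.$$
Combine this with (A.8), (A.9) and $U=o(\rho_*^2)$. With probability tending to one, every $\nu_j$ puts mass at least $1/2$ on points where
$$\ell^{w'}-\ell^w\ge nU\{w'(w'-w)Q(a)-\delta_n\rho_j^2\}.$$

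Since $nU\rho_*^2=T^3$, it follows that
$$\nu_j(e^{\ell^{w'}-\ell^w})\ge\begin{cases}\frac12e^{cT^3},&j\ge1\text{ and }w'(w'-w)\ge1,\\[2pt]\frac12e^{-\delta_nT^3},&j=0\text{ and }w'(w'-w)\ge0.\end{cases}$$
For a union of shells, the corresponding expectation is at least the smallest of these bounds.

Apply Lemma 1 to $F_{-1}^{\rm out}$ and $F_1^{\rm in}\cup F_1^{\rm out}$, using samples $-1$ and $1$. Apply it again to $F_0^{\rm out}$ and $F_{-1}^{\rm in}$, using samples $0$ and $-1$. Both products tend to infinity in probability, which proves the two inequalities. ∎

**Lemma 5 (A contracting posterior ignores the confounders).** *If $c_0$ is small enough, then $\pi_0^{\rm in}\to0$.*

*Proof.* Condition the prior on $\{\rho\le\rho_*\}$, and let $\nu$ be its posterior given $\mathcal D^0$. It suffices to show that $\mathbb E\,\nu(|\theta-u|\le r)\to0$. Write $X=X_0$ and $\ell=\ell^0$, and define
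$$\mathcal B=\{a:\ n\|\zeta_J\|^2>T^{-6}\}.$$
We first show that $\mathbb E\,\nu(\mathcal B)\to0$.

**Slices of the prior.** Since $b\in[1/2,2]$, the ratio $\theta/b$ lies in $[-6U,6U]$. Divide this interval into at most $CT^3$ cells of length at most $1/(T^2\sqrt n)$.

For a cell $I$ with endpoint $\lambda$, put $a^\lambda=(\lambda b,\alpha,b,\zeta)$ and define
$$\nu_{I,\lambda}(da)=M_{I,\lambda}^{-1}\,1\{\theta/b\in I\}\,e^{\ell(a^\lambda)}\,\Pi(da),$$
where $M_{I,\lambda}$ is the normalizing constant. The predictor at $a^\lambda$ is $\alpha+b(A+\lambda\bar X)+\zeta^TN$. Hence $\nu_{I,\lambda}$ depends on the data only through $(A+\lambda\bar X,Y,N)$.

**One slice cannot locate $J$.** Given $W=z$, the pair $(A+\lambda\bar X,Y)$ has density $h_z=\sigma(z)f_1+\{1-\sigma(z)\}f_0$, where, with $\bar x=x-1/2$,
$$f_x(t,y)=f(t-\lambda\bar x)\,\sigma\big[(2y-1)\{t+(u-\lambda)\bar x-uz/(4\gamma)\}\big].$$
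Both $\sqrt f$ and $\sqrt\sigma$ are Lipschitz, and $f$ has compact support. Thus $\int(\sqrt{f_1}-\sqrt{f_0})^2\le CU^2$. Also
$$\partial_zh_z=\sigma'(z)(f_1-f_0)+O(U)h_z,\qquad h_z\ge\sigma'(z)(f_0+f_1).$$
Consequently $\int(\partial_zh_z)^2/h_z\le CU^2$, uniformly in $z$.

Fix $l$. The two values of $N_{J_l}$ change $W$ by $2/\sqrt k$. The corresponding densities $h_+$ and $h_-$ therefore satisfy
$$\int\frac{(h_+-h_-)^2}{2(h_++h_-)}\le\int(\sqrt{h_+}-\sqrt{h_-})^2\le\frac{CU^2}k.$$
Let $\mathbb Q$ be the law obtained by replacing $h_\pm$ with $(h_++h_-)/2$ in every observation. The likelihood ratio of the true law to $\mathbb Q$ has second moment at most $e^{CT^2/k}=\Lambda^{Cc_0}$. Here $C$ is absolute.

Under $\mathbb Q$, the index $J_l$ is independent of $\nu_{I,\lambda}$. Markov's inequality gives
$$\mathbb E_{\mathbb Q}\,\nu_{I,\lambda}(n\zeta_{J_l}^2>T^{-6}/k)\le\frac{kT^6n\rho_*^2}{\lfloor p/(2k)\rfloor}\le\frac{Ck^2T^8}\Lambda.$$
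Apply Cauchy–Schwarz to return to the true law, and then sum over $l$, cells and endpoints:
$$\mathbb E\sum_{I,\lambda}\nu_{I,\lambda}(\mathcal B)\le Ck^2T^7\Lambda^{Cc_0-1/2}\le CT^{11}\Lambda^{Cc_0-1/2}\to0.\tag{A.10}$$
For the limit, use $T^{11}\le\Lambda^{11/24}(\log\Lambda)^{11/2}$ and choose $c_0$ with $Cc_0\le1/48$.

**Assembling the slices.** The variable $\bar X$ is centered and independent of $A$ and of the coordinates outside $J$. By (A.3), for $a\notin\mathcal B$,
$$|\bar S_{\bar X}(a^\lambda)|\le Cn(\|\zeta_J\|+\rho_*^2)\le CT^2\sqrt n.$$
Lemma 2 and (A.1) give
$$\mathbb E\sum_{I,\lambda}\nu_{I,\lambda}\big(|S_{\bar X}(a^\lambda)-\bar S_{\bar X}(a^\lambda)|>T^2\sqrt n\big)\le C/T.$$
Thus, with probability tending to one, every slice puts mass at least $1/2$ on $\{|S_{\bar X}(a^\lambda)|\le CT^2\sqrt n\}$.

Now $\partial_\theta\ell=S_{\bar X}$, $|\partial^2_\theta\ell|\le n/16$, and $|\theta-\lambda b|\le2/(T^2\sqrt n)$ within a cell. On the preceding event, Taylor expansion yields, for both endpoints,
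$$\int_{\theta/b\in I}e^\ell\,d\Pi\ge cM_{I,\lambda}.$$
The second derivative bound also gives $e^{\ell(a)}\le C\max_\lambda e^{\ell(a^\lambda)}$, with the maximum taken over the two endpoints. Together these inequalities imply $\nu(\mathcal B)\le C\max_{I,\lambda}\nu_{I,\lambda}(\mathcal B)$. By (A.10), $\mathbb E\,\nu(\mathcal B)\to0$.

**Erasing the confounders.** In every observation, replace the coordinates $N_J$ by fresh independent signs. Denote the resulting vector, log-likelihood and posterior by $N'$, $\ell'$ and $\nu'$. The erased data are independent of $J$, so
$$\mathbb E\,\nu'(\mathcal B)\le CkT^8/\Lambda\to0.$$

Put $g_l=N_{J_l}-N'_{J_l}$. Expanding around either predictor gives
$$|\ell-\ell'|\le\|\zeta_J\|\Big(\sum_lS_{g_l}^2\Big)^{1/2}+Cnk\|\zeta_J\|^2.$$
For either predictor, (A.3) gives $|\bar S_{g_l}|\le Cn(|\zeta_{J_l}|+\rho_*^2)\le CT^2\sqrt n$ outside $\mathcal B$. Lemma 2 applies to both posteriors, since $V$ may contain unobserved variables. Hence
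$$\mathbb E\,(\nu+\nu')\{1_{\mathcal B^c}(\ell-\ell')^2\}\le Ck/T^2\to0.$$

Both posteriors therefore concentrate on a set where $|\ell-\ell'|\le\delta_n$. Conditioned on that set, their density ratio lies between $e^{-2\delta_n}$ and $e^{2\delta_n}$. It follows that $\mathbb E\|\nu-\nu'\|_{\rm TV}\to0$.

**The erased data do not identify $u$.** Since $X$ is marginally a fair coin, $\mathbb E[W\mid X,A]=4\gamma\bar X$. The first-order term in $u$ vanishes, and
$$P(Y=1\mid X,A,N')=\sigma(A)+O(U^2).$$
By (A.1), the law of the erased sample is within $o(1)$ in total variation of its law at $u=0$, uniformly in $u$. Because $u$ is uniform on $[0,U]$,
$$\mathbb E\,\nu'(|\theta-u|\le r)\le2r/U+o(1)\to0.$$
The same holds for $\nu$. ∎

### A.3 Proofs of the Main Results

*Proof of Theorem 1.* If the conclusion fails, (A.4) holds along a subsequence. Take $\epsilon_n\ge\rho_*$ from Lemma 3. Applying (A.4) to the three coupled samples gives
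$$2+3\delta_0\le\sum_{w=-1}^1(\pi_w^{\rm in}+\pi_w^{\rm out})+o(1).$$
Lemmas 4 and 5 bound the right side by $2+o(1)$, a contradiction. ∎

From here on, $a=(\theta,\beta)$ and $a_0=(\theta_0,\beta_0)$. All stochastic bounds are uniform over $\mathcal P_n$.

*Proof of Theorem 2.* By A2 and the Markov and Paley–Zygmund inequalities,
$$P(|a^TD|\le C,\ |a_0^TD|\le C,\ |v^TD|\ge c)\ge c\tag{A.11}$$
whenever $a$ and $v$ are $n^{2/3}$-sparse, $\|a\|\le2C_0$ and $\|v\|=1$.

(a) Here the sparsity restriction is eventually vacuous. The events in (A.11) form a class of VC dimension $O(d)$. By (F1), with probability tending to one, $-\nabla^2\ell\succeq cnI$ on the support of P1.

We use the following bound. If a density proportional to $e^\ell$ on a compact convex body in $\mathbb R^m$ satisfies $-\nabla^2\ell\succeq\lambda I$, then for any $x_0$ in that body,
$$\mathbb E\|x-x_0\|^2\le2m/\lambda+\|\nabla\ell(x_0)\|^2/\lambda^2.\tag{A.12}$$
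Indeed, the divergence theorem gives $m+\mathbb E[(x-x_0)^T\nabla\ell(x)]\ge0$. Strong concavity bounds the quantity inside this expectation by $\|\nabla\ell(x_0)\|^2/(2\lambda)-\lambda\|x-x_0\|^2/2$.

Since $\|\nabla\ell(a_0)\|^2=O_P(nd)$, a posterior draw satisfies $\|a-a_0\|^2=O_P(d/n)$.

Let $v_0=\sigma'(a_0^TD)$, and let $\tilde X=X-\gamma_0^TZ$ satisfy $\mathbb E[v_0\tilde XZ]=0$. By (A.11), $\|\gamma_0\|\le C$. Write
$$a=a_0+(0,\Delta)+t(1,-\gamma_0),\qquad t=\theta-\theta_0 .$$
Then $\|\Delta\|^2=O_P(d/n)$, so the point with $t=0$ lies in the support with probability tending to one. At that point,
$$|\partial_t\ell|\le\Big|\sum_i\tilde X_i\{Y_i-\sigma(a_0^TD_i)\}\Big|+\Big\|\sum_iv_{0i}\tilde X_iZ_i\Big\|\,\|\Delta\|+\Big\|\sum_i|\tilde X_i|Z_iZ_i^T\Big\|_{\rm op}\|\Delta\|^2.$$
The three sums have norms $O_P(\sqrt n)$, $O_P(\sqrt{nd})$ and $O_P(n+d\sqrt n)$. The last bound uses the Frobenius norm of the centered matrix. Hence $|\partial_t\ell|=O_P(\sqrt n)$. Applying (A.12) to the conditional posterior of $t$ given $\Delta$ yields $t=O_P(n^{-1/2})$.

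(b) Round $a_0$ toward zero to obtain a point $a^\circ$ in the support of P2. With probability tending to one, $\ell(a^\circ)\ge\ell(a_0)-1$. On that event, every support point satisfies
$$\Pi(\{a\}\mid\mathcal D)\le\exp[\{\ell(a)-\ell(a_0)+1\}/2].$$
By (A.11), the squared Hellinger distance between $a$ and $a_0$ is at least $c\|a-a_0\|^2$. The right side thus has expectation at most $Ce^{-cn\|a-a_0\|^2}$. There are at most $e^{Cs\log(dn)}$ support points, and summation proves the claim. ∎

*Proof of Corollary 1.* For (a), sufficiency is Theorem 2(a). If $d/\sqrt n$ is unbounded, apply Theorem 1 along a subsequence with $r_n=(\log\Lambda)^{1/4}/\sqrt n$.

In (b), $s\le\Lambda^{1/12}$ and $\log\Lambda\asymp\log(dn)\asymp\log d$, so the two theorems match.

Intervals as in (c) would give $\mathcal C_n(\Pi_n,r_n)\ge(1-\alpha)^2-o(1)$. Since $(1-\alpha)^2>2/3$, this contradicts Theorem 1. ∎

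*Proof of Proposition 1.* Draw $\tilde a=(\tilde\theta,\tilde\beta)$ from the P2 posterior of the first half of the sample, and condition on it. Put $\tilde v=\sigma'(\tilde a^TD)$. Let $h(Z)=\mathbb E[X\tilde v\mid Z]/\mathbb E[\tilde v\mid Z]$ be the variance-weighted projection.

By A2 and A3, $I:=\mathbb E[\tilde v(X-h)^2]\ge c$. The weight $\omega=(X-h)/I$ is therefore bounded, and it satisfies $\mathbb E[\omega\tilde vD]=(1,0,\dots,0)^T$.

Let $\mathbb P'$ denote the average over the second half. By sub-Gaussian concentration, with probability tending to one there exist weights $|\omega_i|\le C$ with
$$\|\mathbb P'(\omega\tilde vD)-(1,0,\dots,0)^T\|_\infty\le C\sqrt{\log(dn)/n}.$$
Find such weights by linear programming, which requires neither $h$ nor the outcomes in that half. Set $\hat\theta=\tilde\theta+\mathbb P'[\omega\{Y-\sigma(\tilde a^TD)\}]$. Taylor expansion gives
$$|\hat\theta-\theta_0|\le O_P(n^{-1/2})+C\sqrt{\log(dn)/n}\,\|\tilde a-a_0\|_1+O_P(\|\tilde a-a_0\|^2).$$
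By sparsity and Theorem 2(b), this is $O_P\{n^{-1/2}+s\log(dn)/n\}$. ∎
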